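# A Memory Threshold for Covariance Learning in the Adaptive Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the Adaptive Metropolis algorithm can learn a $d\times d$ proposal covariance from its own trajectory, and how much of that trajectory it must remember. By summing the recursions of an autoregressive process contained in the algorithm, we show that the critical memory has order $d^2$. With the usual step size and a memory below $d^2/26$, the covariance becomes singular on every target. With a small constant multiple of that step size and a suitable memory of order $d^2$, the algorithm needs no regularization on targets that are well conditioned in some unknown coordinates. It then corrects an underestimate by a factor $K$, up to constants in trace, in $O(d^2\log K)$ steps. No choice of gains improves this order. We also discuss the limitations of these bounds.

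## 1 Introduction

The efficiency of a Markov chain Monte Carlo sampler depends on how well its proposals match the shape of the target. This shape is rarely known, so it is commonly learned during the run. The prototype is the Adaptive Metropolis (AM) algorithm (Haario et al., 2001), whose proposals use a running covariance of the past states.

The running covariance is updated with a gain $\eta$, and thus remembers about $1/\eta$ states. A large gain discards a poor initial guess quickly. However, the data are generated by the estimate itself: a direction that is underestimated is explored less, and may be underestimated further. Vihola (2011) asked whether this feedback can make the covariance collapse. Most of the theory avoids it by bounding the eigenvalues from below and letting the gain vanish. Such results do not say how large the gain may be in dimension $d$, or how many steps the best gain needs.

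Here we answer both questions up to constants, for the recursion without safeguards. Our main results are:

- a time-uniform bound on the determinant of the covariance, valid for every target and all gains. For step sizes of order $d^{-1/2}$, it forces collapse when $\eta\gtrsim d^{-2}$, and it shows that correcting an underestimate by a factor $K$ takes $\Omega(d^2\log K)$ steps;
- a matching finite-sample bound for targets that are well conditioned after an unknown linear change of variables. For a small step size $\theta$, it places the transition at $\eta\asymp\theta^2/d$, and it attains the learning time $O(d^2\log K)$.

Section 2 reviews related work and Section 3 fixes notation. Section 4 describes the algorithm and its basic identities. The theorems are stated and proved in Section 5, the key lemma is proved in Section 6, and Section 7 discusses the results. The remaining proofs are in the Appendix.

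## 2 Relation to prior work

Adaptation over a finite window goes back to Haario et al. (1999), and the recursion with general gains is described by Andrieu and Thoms (2008). Laws of large numbers and recurrence are known when a multiple of the identity is added to the covariance (Haario et al., 2001; Saksman and Vihola, 2010; Andrieu et al., 2015). Recent treatments keep such a bound (Laitinen and Vihola, 2024; Chotard, 2026).

The closest work is Vihola (2011), who removes the bound for vanishing gains when the target is flat or one-dimensional. Hird et al. (2026) give non-asymptotic costs for a preconditioner that is learned once and then frozen. We are not aware of published results that identify the admissible constant gains or the optimal learning time in terms of $d$. On the empirical side, Roberts and Rosenthal (2009) report long adaptation phases in high dimension. In the related CMA evolution strategy, the rank-one learning rate was tuned to about $2/d^2$ (Hansen and Ostermeier, 2001).

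Our proofs use several known techniques. Summing the one-step recursion of a quadratic function of an autoregression, in order to control its sample covariance, is done by Sarkar and Rakhlin (2019) and González and Rojas (2020). In our setting, the coefficient and the noise of the autoregression depend on that same covariance. The log-determinant potential appears in Lai and Wei (1982), and the trace-inverse potential in Batson et al. (2012). Appendix B adapts the re-centering argument that Shamir and Zhang (2013) use for the last iterate of stochastic gradient descent.

## 3 Notation

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^\top Px$. The history up to time $n$ is $\mathcal F_n$, and $\mathbb E_n$ is the expectation given $\mathcal F_n$. When the time index is omitted, $\xi$ means $\xi_n$ and $\xi'$ means $\xi_{n+1}$. For a horizon $N$, let
$$\langle\xi\rangle:=\frac1N\sum_{n=0}^{N-1}\mathbb E\,\xi_n,\qquad\text{so that}\qquad\langle\xi'-\xi\rangle=\frac{\mathbb E\xi_N-\xi_0}{N}.$$
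For events $\mathcal G_n$, we put $\langle\xi;\mathcal G\rangle:=\langle\xi\mathbf 1_{\mathcal G}\rangle$. The positive constants $c,C$ may change from line to line. They depend only on the number $\kappa$ in (3).

## 4 Problem formulation and preliminary result

Let $d\ge2$ and consider a density proportional to $e^{-U}$ on $\mathbb R^d$. Fix a step size $\theta>0$, a starting point $X_0=M_0$ and a matrix $S_0\succ0$. At time $n$, the algorithm draws $W\sim\mathcal N(0,I)$ and proposes $Y=X+\theta S^{1/2}W$. It sets $X'=Y$ with probability
$$\alpha=\min\{1,e^{-f}\},\qquad f:=U(Y)-U(X),\tag{1}$$
and $X'=X$ otherwise. With a gain $\eta=\eta_{n+1}\in(0,1)$, it then updates
$$M'=(1-\eta)M+\eta X',\qquad S'=(1-\eta)S+\eta(X'-M)(X'-M)^\top.\tag{2}$$
The customary step size is $\theta=2.38/\sqrt d$.

Our negative results hold for every $U$. For the positive results, we assume that $U$ is twice continuously differentiable and that
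$$H\preceq\nabla^2U(x)\preceq\kappa H\quad\text{for all }x.\tag{3}$$
The matrix $H\succ0$ is unknown to the algorithm and may be arbitrarily ill conditioned. Every Gaussian target satisfies (3) with $\kappa=1$. Under (3), the target covariance lies between $(\kappa H)^{-1}$ and $H^{-1}$, so we measure the mismatch of $S$ by
$$\Xi(S):=\frac{\operatorname{tr}(HS)+\operatorname{tr}\big((HS)^{-1}\big)}{d}\ \ge 2 .$$
For Gaussian targets, $\Xi(S)-2$ is proportional to the symmetrized Kullback–Leibler divergence per coordinate between $\mathcal N(0,S)$ and $\mathcal N(0,H^{-1})$.

The analysis uses the quantities
$$\beta=\frac{\eta}{1-\eta},\quad P=S^{-1},\quad Z=X-M,\quad\Delta=X'-X,\quad u=PZ,$$
$$r=|Z|_P^2,\qquad q=|Z+\Delta|_P^2,\qquad\omega=\frac{\beta q^2}{1+\beta q}.$$
Note that $u_0=0$ and $r_0=0$.

**Proposition 1.** *Along every trajectory, $M'=M+\beta Z'$ and*
$$\det S'=(1-\eta)^d(1+\beta q)\det S,\qquad r'=\frac{(1-\eta)q}{1+\beta q},\tag{4}$$
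$$(1+\beta q)\,u'=u+P\Delta,\tag{5}$$
$$\frac{P}{1+\beta q}\preceq P'\preceq(1+\beta)P-\beta(1+\beta q)\,u'u'^\top,\tag{6}$$
$$\beta q\,r'\le\omega\le q-r',\qquad\beta r'\le\min\{1,\log(1+\beta q)\}.\tag{7}$$

*Proof.* Let $D=Z+\Delta$. Then $Z'=(1-\eta)D$, $M'=M+\eta D$ and $S'=(1-\eta)(S+\beta DD^\top)$. The Sherman–Morrison formula gives
$$P'=(1+\beta)\Big(P-\frac{\beta\,PDD^\top P}{1+\beta q}\Big),$$
and hence $u'=PD/(1+\beta q)$. Together with the matrix determinant lemma, this yields (4), (5) and the upper bound in (6). The lower bound follows from $DD^\top\preceq qS$. Finally, (7) follows from (4) and $x/(1+x)\le\log(1+x)$. ∎

By (5), $u$ is a first-order autoregression with coefficient $1/(1+\beta q)$. By (6), $P$ decreases along $u$. We will see that $q$ is typically of order $d$, so $u$ is damped at rate $\eta d$, while it is excited at rate $\theta^2$. The threshold comes from comparing these two rates.

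## 5 Main results

We first bound the determinant of $S_n$ from above in Theorem 2. We then show in Theorem 4 that the resulting limits on the gain and on the learning time have the right order.

**Theorem 2.** *Consider (2) with any target, any rule for accepting proposals, and any gains $\eta_k\in(0,1)$, possibly data dependent. Fix $m\in[1,d]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n$,*
$$\log\frac{\det S_n}{\det S_0}\le n\Big(\frac{\theta^2d}{m}+\frac{\theta}{\sqrt{2\pi m}}\Big)-(d-m)\sum_{k=1}^n\eta_k+\log\frac1\delta .$$

*Proof.* Let $Q=(1+r/m)\det S$, so that $Q_0=\det S_0$ and $Q\ge\det S$. By (4),
$$Q'\le(1-\eta)^d\Big(1+\beta q+\frac qm\Big)\det S\le(1-\eta)^d(1+\beta m)\Big(1+\frac qm\Big)\det S .$$
Since $1+\beta m\le(1+\beta)^m=(1-\eta)^{-m}$, we obtain
$$Q'\le e^{-(d-m)\eta}\,\frac{m+q}{m+r}\,Q.\tag{8}$$

Whether or not the proposal is accepted,
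$$q-r=2Z^\top P\Delta+|\Delta|_P^2\le2\theta\sqrt r\,(W_1)_++\theta^2|W|^2,\tag{9}$$
where $W_1$ is the component of $W$ along $P^{1/2}Z$. We have $\mathbb E_n(W_1)_+=1/\sqrt{2\pi}$ and $2\sqrt{mr}\le m+r$. Therefore
$$\mathbb E_n\frac{m+q}{m+r}\le e^b,\qquad b:=\frac{\theta^2d}{m}+\frac{\theta}{\sqrt{2\pi m}}.$$
Thus $e^{-nb}\prod_{k<n}(m+q_k)/(m+r_k)$ is a nonnegative supermartingale. Ville's inequality (Appendix C) and (8) give the claim. ∎

**Corollary 3.** *Let $\theta=\ell/\sqrt d$ and $\Lambda=4\ell^2+2\ell/\sqrt\pi$. The following hold for every target.*

1. *If the gain is a constant $\eta>\Lambda/d^2$, then $\det S_n\to0$ exponentially fast, almost surely. For $\ell=2.38$ we have $\Lambda<26$.*
2. *Let $S_0=H^{-1}/K$ and $B\ge2$. For any gains, with probability at least $1-e^{-d}$,*
$$\Xi(S_n)>B\quad\text{for all}\quad n<\frac{d^2(\log(K/B)-1)}{\ell^2+\ell}.$$
3. *Let $\eta_k=(k+1)^{-\gamma}$ with $0<\gamma\le1$. With probability at least $1-e^{-d}$, for all $n$ with $n+1\le(d^2/(2\Lambda))^{1/\gamma}$,*
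$$\Big(\frac{\det S_n}{\det S_0}\Big)^{1/d}\le\exp\Big(1-\frac14\sum_{k\le n}\eta_k\Big).$$

*Proof.* For the first and third claims take $m=d/2$, which gives $b=\Lambda/(2d)$. In the third claim, $b\le d\eta_k/4$ for all $k\le n$. For the second claim take $m=d$, which gives $b\le(\ell^2+\ell)/d$. By the arithmetic–geometric mean inequality, $\Xi(S)\le B$ implies $\det(HS)\ge B^{-d}$. ∎

The third claim shows that the usual decreasing gains also cause a collapse, lasting at least of order $d^{2/\gamma}$ steps. This happens even when $S_0$ is the true covariance.

We now turn to the converse.

**Theorem 4.** *Assume (3), and let the gain be a constant $\eta\le1/2$. There are constants $C_0$ and $C$, depending only on $\kappa$, such that the following holds. Put $K=1+\Xi(S_0)$, $U_0=U(X_0)-\min U$, and*
$$\bar d=\begin{cases}d&\text{if }\eta\ge C_0\theta^4\text{ and }\operatorname{tr}(HS_0)\le d,\\ d\log^5(e/\eta)&\text{otherwise,}\end{cases}\qquad N_0=\frac{\log K+U_0/d}{\eta\,\theta^2\bar d}.$$
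*Then, for all $N\ge N_0$ and $B\ge1$,*
$$\frac1N\sum_{n<N}\mathbb P\Big(\Xi(S_n)>\frac{B\bar d}{d}\Big)\le C\Big(\frac1B+\theta^2\bar d+\frac{\eta\bar d}{\theta^2}\Big)^{1/10}.\tag{10}$$
*If moreover $\theta^2\bar d\le1/8$ and $\eta\le1/d$, then*
$$\frac1N\,\mathbb E\log\frac{\det S_N}{\det S_0}\le C\theta^2\frac{\bar d}{d}-\frac{\eta d}{2}.\tag{11}$$

*Proof.* The law of the algorithm is equivariant under affine maps. We may therefore assume, here and in all later proofs, that $H=I$ and that $U$ attains its minimum $0$ at the origin. Then
$$U(x)\ge|x|^2/2,\qquad x^\top\nabla U(x)\ge|x|^2,\qquad|\nabla U(x)|\le\kappa|x|.$$
All the variables below are integrable, since $P_n\preceq(1+\beta)^nP_0$ and the iterates grow at most polynomially in the Gaussian draws. Define
$$U_n=U(X_n),\qquad s=\theta|S^{1/2}\nabla U(X)|,\qquad T=\theta^2\operatorname{tr}S,\qquad\alpha_+=\alpha\mathbf 1\{f>0\}.$$

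We need three lemmas. The first describes a single Metropolis step, the second keeps $S$ from being too large, and the third keeps it from being too small.

**Lemma 5.** *There is a universal constant $c_1>0$ such that:*

- *(a) $\mathbb E_n[U_{n+1}-U_n]\le\min\{1,\ \kappa T-c_1\min(s,s^2)\}$;*
- *(b) $|\mathbb E_n\Delta|_P\le\theta\min\{1,s+\kappa T\}$;*
- *(c) if $\kappa T\le1/2$, then $\mathbb E_n\alpha\ge1/12$;*
- *(d) $\mathbb E_n[P\Delta]=-\theta^2\mathbb E_n[\alpha_+\nabla U(Y)]$, and for every $\mathcal F_n$-measurable $x$,*
$$\mathbb E_n[(X'-x)^\top P\Delta]=\theta^2\,\mathbb E_n\big[\alpha d-\alpha_+(Y-x)^\top\nabla U(Y)\big].$$

**Lemma 6.** *If $\theta^2\bar d\le1/8$, $\eta\le1/d$ and $N\ge N_0$, then $\langle r\rangle+\langle r'\rangle\le C\bar d$ and*
$$\langle\min\{1,s^2+T\}\rangle+\langle|\mathbb E_nZ^\top P\Delta|\rangle+\langle\omega\rangle+\frac{\mathbb Er_N}{N}\le C\theta^2\bar d.\tag{12}$$

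**Lemma 7.** *If $\theta^2\bar d\le1/8$, $\eta\bar d\le\theta^2$, $N\ge N_0$ and $B\ge1$, then*
$$\big\langle\mathbf 1\{\operatorname{tr}P\ge B\bar d,\ \kappa T\le1/2\}\big\rangle\le C\nu^{1/5},\qquad\nu:=\frac1B+\frac{\sqrt{\eta\bar d}}{\theta}.$$

Lemma 7 is proved in Section 6, and the other two in Appendix A.

The bound (10) is trivial unless $\theta^2\bar d\le1/8$, $\eta\bar d\le\theta^2$ and $B\ge2$. In that case, Markov's inequality and (12) give
$$\langle\mathbf 1\{\kappa T>1/2\}\rangle\le C\theta^2\bar d,\qquad\langle\mathbf 1\{\operatorname{tr}S>B\bar d/2\}\rangle\le C\big(\theta^2\bar d+1/B\big).$$
Adding the bound of Lemma 7, with $B/2$ in place of $B$, proves (10).

For (11), take logarithms in (8) with $m=d/2$ and use $\log x\le x-1$. This gives
$$\mathbb E_n\log\frac{Q'}{Q}\le\frac2d\Big(\theta^2d+2|\mathbb E_nZ^\top P\Delta|\Big)-\frac{\eta d}{2}.$$
Averaging over $n$ and applying (12) completes the proof. ∎

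Two terms in (10) constrain the tuning. The term $\theta^2\bar d$ asks that proposals be short enough to be accepted. The term $\eta\bar d/\theta^2$ asks that the memory contain about $d$ stretches of length $\theta^{-2}$, the time needed to diffuse by one standard deviation. Both can be small only if $\eta\ll d^{-2}$.

**Corollary 8.** *Assume (3), $\operatorname{tr}(HS_0)\le d$ and $\theta^2d\le1/8$.*

1. *If $C\theta^2/d\le\eta\le1/d$, then $\mathbb E\log\det S_N\le\log\det S_0-N\eta d/4$ for all $N\ge N_0$.*
2. *If $C_0\theta^4\le\eta\le c\theta^2/d$, $N\ge N_0$ and $n$ is drawn uniformly from $\{0,\dots,N-1\}$, then $\Xi(S_n)\le C$ with probability at least $0.9$. Moreover, almost surely $\Xi(S_n)\le C$ for infinitely many $n$.*
3. *For a small constant $\varepsilon=\varepsilon(\kappa)$, the choice $\theta^2=\varepsilon/d$, $\eta=C_0\varepsilon^2/d^2$ falls under the second case, and $N_0\le Cd^2(\log K+U_0/d)$.*

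*Proof.* In each case $\bar d=d$. All claims except the almost sure one follow by substitution in (10) and (11).

For the almost sure claim, run the proof of (10) conditionally on $\mathcal F_k$, with averages starting at time $k$. Only the initial boundary terms and two geometrically decaying terms in the first case of Appendix B change. Their contributions vanish as $N\to\infty$. Let $\mathcal E$ be the event that $\Xi(S_n)>C$ for all large $n$. Fatou's lemma gives $\mathbb P(\mathcal E\mid\mathcal F_k)\le0.1$ for every $k$, so $\mathbb P(\mathcal E)=0$ by Lévy's zero–one law. ∎

A typical point of the target has $U_0=O(d)$. From such a point the learning time is $O(d^2\log K)$. By Corollary 3, no gain sequence achieves a smaller order with a step size $\theta=O(d^{-1/2})$.

## 6 Proof of Lemma 7

The proof has three steps. First, (6) shows that $u$ is small on average, since otherwise $P$ would keep decreasing. Second, summing (5) against $M$ shows that the drift of $u$ is small. Third, summing a convex function of (5) shows that the noise of $u$ must then be small too. The variance of this noise is of order $\theta^2\operatorname{tr}P$.

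Throughout, $\beta\le2\eta\le2\theta^2\le1$ and $\beta N\ge\log K+U_0/d\ge1$.

**Step 1: two potentials.** Let
$$F=\operatorname{tr}P+B\bar d,\qquad R=\big(F^2+|M|_P^2\big)^{1/2},\qquad z=M^\top u'.$$
Taking traces in (6) gives
$$\frac{F}{1+\beta q}\le F'\le(1+\beta)F-\beta(1+\beta q)|u'|^2.\tag{13}$$
Since $M'=M+\beta Z'$, we have $|M'|_{P'}^2=|M|_{P'}^2+2\beta z+\beta^2r'$. Using (6), $2z\le z^2/2+2$, $\beta r'\le1$ and $R\ge1$, we obtain
$$R'^2\le(1+6\beta)R^2-\frac\beta2(1+\beta q)z^2.\tag{14}$$
The lower bound in (6) and the triangle inequality give
$$R'\ge\frac{R}{1+\beta q}-\beta\sqrt{r'}.\tag{15}$$

At all times $R\ge F\ge B\bar d$. Initially, $F_0\le KB\bar d$ and $|M_0|_{P_0}^2\le2U_0F_0\le(2U_0/d)F_0^2$. Hence
$$\log\frac{F_0}{B\bar d}\le\log\frac{R_0}{B\bar d}\le\log K+\frac{U_0}d\le\beta N.$$
We sum the increments of $\log F$ and $\log R^2$, and bound them by (13), (14) and $\log x\le x-1$. This gives
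$$\Big\langle\frac{(1+\beta q)|u'|^2}{F}\Big\rangle\le2,\qquad\Big\langle\frac{(1+\beta q)z^2}{R^2}\Big\rangle\le16.\tag{16}$$

Let $\lambda=|1-R'/R|$. By (14), $R'/R\le1+3\beta$. Therefore $\lambda\le6\beta-\log(R'/R)$, and so $\langle\lambda\rangle\le7\beta$. By (15), we also have $\lambda\le4\beta(1+q)$. Thus (7) and Lemma 6 give
$$\langle\lambda r'\rangle\le4\langle\beta r'+\omega\rangle\le C\theta^2\bar d.$$
Finally, note that $\beta q=\sqrt{\beta\omega}\sqrt{1+\beta q}$. The Cauchy–Schwarz inequality, (12) and (16) now yield
$$\Big\langle\frac{\beta q|u'|}{\sqrt F}\Big\rangle+\Big\langle\frac{\beta q|z|}{R}\Big\rangle+\big\langle\lambda\sqrt{r'}\big\rangle+\frac{\mathbb E\sqrt{r_N}}{N}+\beta\ \le\ C\theta\sqrt{\beta\bar d}\ \le\ C\theta^2\nu.\tag{17}$$

**Step 2: the drift is small.** Let $y=M^\top u$ and $G=\mathbb E_n[\alpha_+|Y|^2]$. By (5) and $M'=M+\beta Z'$,
$$y'-y=M^\top P\Delta-\beta qz+\beta r'.$$
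Since $M=X'-Z-\Delta$, we have $M^\top P\Delta\le X'^\top P\Delta-Z^\top P\Delta$. Lemma 5(d) with $x=0$ then gives
$$\theta^2G\le\theta^2d+|\mathbb E_nZ^\top P\Delta|+\mathbb E_n\big[y-y'+\beta q|z|+\beta r'\big].\tag{18}$$
Next, $|y|\le R\sqrt r$ and $y_0=0$, so
$$\Big\langle\frac{y-y'}{R}\Big\rangle=\Big\langle\frac yR-\frac{y'}{R'}\Big\rangle+\Big\langle\frac{y'}{R'}\Big(1-\frac{R'}R\Big)\Big\rangle\le\frac{\mathbb E\sqrt{r_N}}N+\big\langle\lambda\sqrt{r'}\big\rangle.$$
Divide (18) by $R\ge B\bar d$ and average. By Lemma 6 and (17),
$$\langle G/R\rangle\le C\nu.\tag{19}$$

We convert this into a bound on $g:=\mathbb E_n[\alpha_+|Y|]/\sqrt F$. Put $t=|Y|/\sqrt F$ and $v=|Y-M|_P/F$. Then $|M|_P\le F(t+v)$, so $|Y|^2/R\ge t^2/(1+t+v)$. Considering separately whether or not $t\le\sqrt\nu(1+v)$, we find
$$t\le\sqrt\nu\,(1+v)+\big(1+\nu^{-1/2}\big)\frac{|Y|^2}{R}.$$
Also, $\langle v\rangle\le\langle\sqrt r+\theta\sqrt d\rangle/\bar d\le C$ and $\nu\le2$. Multiplying by $\alpha_+$ and using (19), we get
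$$\langle g\rangle\le C\sqrt\nu.\tag{20}$$

**Step 3: the noise is small.** The function $\varphi(x)=\sqrt{1+|x|^2}$ is 1-Lipschitz and satisfies $\nabla^2\varphi\succeq\varphi^{-3}I$. Within unit distance of $x$, it is at most $2\varphi(x)$. Taylor's formula therefore gives
$$\varphi(x+\xi)\ge\varphi(x)+\nabla\varphi(x)^\top\xi+\frac{\min\{|\xi|^2,1\}}{16\,\varphi(x)^3}.\tag{21}$$
Take $x=u/\sqrt F$ and $\xi=P\Delta/\sqrt F$, and let $\Phi=\varphi(x)$. By (5) and $F'\le(1+\beta)F$,
$$\Phi'\ge(1-\beta)\,\varphi\Big(\frac{u'}{\sqrt F}\Big)\ge\varphi(x+\xi)-\frac{\beta q|u'|}{\sqrt F}-\beta\,\varphi\Big(\frac{u'}{\sqrt F}\Big).\tag{22}$$

By (16) and (17), the two subtracted terms have average at most $C\theta^2\nu$. Since $|u|^2\le Fr$ and $\Phi_0=1$, we have $\langle\Phi'-\Phi\rangle\le\mathbb E\sqrt{r_N}/N\le C\theta^2\nu$. Lemma 5(d) gives $|\mathbb E_n\xi|\le\kappa\theta^2g$. Combining these facts with (20), (21) and (22), we obtain
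$$\big\langle\Phi^{-3}\,\mathbb E_n\min\{|\xi|^2,1\}\big\rangle\le C\theta^2\sqrt\nu.\tag{23}$$

Let $\mathcal A=\{\operatorname{tr}P\ge B\bar d,\ \kappa T\le1/2\}$. On $\mathcal A$ we have $\operatorname{tr}P\ge F/2$, and the proposal is accepted with probability at least $1/12$. If it is accepted, then $|\xi|^2=\theta^2W^\top PW/F$. For every $\epsilon>0$,
$$\mathbb P\big(W^\top PW\le\epsilon\operatorname{tr}P\mid\mathcal F_n\big)\le e\,\mathbb E_n\exp\Big(-\frac{W^\top PW}{\epsilon\operatorname{tr}P}\Big)\le\frac{e}{\sqrt{1+2/\epsilon}}\le2\sqrt\epsilon.$$
Choosing $2\sqrt\epsilon=1/24$ shows that $\mathbb E_n\min\{|\xi|^2,1\}\ge c\theta^2$ on $\mathcal A$. Hence (23) gives $\langle\Phi^{-3};\mathcal A\rangle\le C\sqrt\nu$.

By (13) and (16), $\langle\Phi^2\rangle\le\langle\Phi'^2\rangle\le3$. Hölder's inequality now gives
$$\langle\mathbf 1_{\mathcal A}\rangle\le\langle\Phi^{-3};\mathcal A\rangle^{2/5}\langle\Phi^2\rangle^{3/5}\le C\nu^{1/5}.\qquad∎$$

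## 7 Discussion and conclusions

We have shown that the critical memory of the AM algorithm has order $d^2$, and that its optimal learning time has order $d^2\log K$.

The mean of $S_n$ does not reveal this threshold. For a flat target, the moment recursions of Vihola (2011, Section 3.2) show that $\mathbb ES_n$ grows exponentially whenever $\theta^2>\eta(2-\eta)$. For $\theta\asymp d^{-1/2}$ and $d^{-2}\ll\eta\ll d^{-1}$, the mean therefore explodes while the determinant tends to zero.

Forgetting also corrects overestimates quickly. With gains $1/(n+1)$ we always have $S_n\succeq S_0/(n+1)$, so an overestimate by a factor $K$ lasts of order $K$ steps. In Theorem 4, take instead $\theta^2=\varepsilon/(d\log^5(d/\varepsilon))$ and $\eta=\theta^4$, with $\varepsilon$ a small constant. If $U_0=O(d)$, then from any $S_0$ the mismatch falls to $\operatorname{polylog}d$ within $d^2\operatorname{polylog}(d)\log K$ steps.

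The positive result has several limitations. It concerns most times rather than a prescribed time. It requires $\theta\sqrt d$ to be small, so it does not cover the constant $2.38$. Its constants depend on $\kappa$ in a way we have not optimized. It also controls traces rather than operator norms: all but a small fraction of the eigenvalues of $HS_n$ are of constant order, but the smallest is only shown to be $\Omega(1/d)$. Finally, adaptation with a constant gain need not preserve the target, so the result applies to a warm-up phase after which $S_n$ is frozen. Operator-norm bounds and the exact critical constant are left for future work.

## Appendix A. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** By (3), we can write $f=sW_1+f_2$, where $W_1$ is standard normal and $0\le f_2\le\kappa\theta^2W^\top SW/2$. Thus $\mathbb E_nf_2\le\kappa T/2$ and $\mathbb E_nf_2^2\le\kappa^2T^2$.

(a) The expected increment is $\mathbb E_n\psi(f)$, where $\psi(t)=t\min\{1,e^{-t}\}$. This function is 1-Lipschitz and at most $1$. Moreover,
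$$\mathbb E_n\psi(sW_1)=-\tfrac12\mathbb E_n\big[s|W_1|\big(1-e^{-s|W_1|}\big)\big]\le-c_1\min(s,s^2).$$

(b) We have $|\mathbb E_n\Delta|_P=\theta|\mathbb E_n[(1-\alpha)W]|\le\theta(\mathbb E_n(1-\alpha)^2)^{1/2}$, and $1-\alpha\le\min\{1,|f|\}$.

(c) By Markov's inequality, the event $\{W_1\le0,\ f_2\le1\}$ has probability at least $1/4$. On this event, $\alpha\ge1/e$.

(d) As a function of $Y$, $\alpha$ is locally Lipschitz, with $\nabla\alpha=-\alpha_+\nabla U(Y)$ almost everywhere. Both identities follow by Gaussian integration by parts under $Y\sim\mathcal N(X,\theta^2S)$. ∎

**Proof of Lemma 6.** Unrolling (2) gives $M_n=\sum_{k\le n}w_{n,k}X_k$, with nonnegative weights that sum to one. Define
$$\bar U_n=\sum_{k\le n}w_{n,k}U_k,\qquad\tau=\frac{\mathbb E\bar U_{N-1}}{\beta N}\ge0.$$
By induction, the covariance of $X_0,\dots,X_n$ under these weights is $(1-\eta)(S_n-(1-\eta)^nS_0)$. Strong convexity therefore gives
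$$\operatorname{tr}S_n\le4\big(\bar U_n-U(M_n)\big)+(1-\eta)^n\operatorname{tr}S_0.\tag{24}$$
Also, $\bar U_n-\bar U_{n-1}=\beta(U_n-\bar U_n)$ for $n\ge1$. Since $\beta N\ge\log K+U_0/d$,
$$\langle U_n-\bar U_n\rangle=\tau-\frac{U_0}{\beta N}\ge\tau-d.\tag{25}$$

We first bound $\langle r\rangle$ in terms of $\tau$. By (4) and (7),
$$\beta\sum_{n<N}r_n\le\log\det S_{N-1}-\log\det S_0+Nd\beta.$$
The arithmetic–geometric mean inequality gives $-\log\det S_0\le d\log K$. Together with (24) and Jensen's inequality, it also gives $\mathbb E\log\det S_{N-1}\le d\log(K+4\beta N\tau/d)$. For $\epsilon\in(0,1]$ we have $\log(1+x)\le\epsilon x+\log(1/\epsilon)$, and hence
$$\langle r\rangle\le\big(3+\log(1/\epsilon)\big)d+4\epsilon\tau.\tag{26}$$

Next we bound $\operatorname{tr}S$. Let $\rho=\min\{1,(c_1/(8\kappa))^2\}$ and $\chi=\min(s,s^2)$, and define
$$\mathcal G_n=\{\theta^2r_n\le\rho,\ (1-\eta)^n\operatorname{tr}S_0\le d\}.$$
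The second condition fails for at most $2\eta^{-1}\log K$ values of $n$. By Markov's inequality and $N\ge N_0$,
$$\langle\mathbf 1_{\mathcal G^c}\rangle\le C\theta^2\big(\langle r\rangle+\bar d\big).\tag{27}$$
Sum Lemma 5(a) over $n$, using the bound $1$ on $\mathcal G^c$. Since $U_N\ge0$ and $U_0/N\le\eta d\,\theta^2\bar d\le\theta^2\bar d$, we get
$$c_1\langle\chi;\mathcal G\rangle\le\kappa\langle T;\mathcal G\rangle+C\theta^2\big(\langle r\rangle+\bar d\big).\tag{28}$$

By convexity, $U(X)-U(M)\le Z^\top\nabla U(X)\le\sqrt r\,s/\theta$. On $\mathcal G$, treating the cases $s\le1$ and $s>1$ separately, we have $\theta\sqrt r\,s\le\sqrt\rho\,\chi+\theta^2r/\sqrt\rho$. Thus (24) gives
$$\theta^2(U_n-\bar U_n)\le\sqrt\rho\,\chi+\frac{\theta^2r}{\sqrt\rho}-\frac T4+\frac{\theta^2d}4\qquad\text{on }\mathcal G.\tag{29}$$
For the complement, Appendix B shows that
$$\langle U_n-\bar U_n;\mathcal G^c\rangle\le C\bar d.\tag{30}$$
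Combining (25) with (28)–(30), and using $\sqrt\rho\,\kappa/c_1\le1/8$, we obtain
$$\tau+\tfrac18\langle\operatorname{tr}S;\mathcal G\rangle\le C\big(\langle r\rangle+\bar d\big).$$
Now apply (26) with $\epsilon$ a small enough constant. It follows that $\tau$, $\langle r\rangle$ and $\langle\operatorname{tr}S;\mathcal G\rangle$ are all at most $C\bar d$.

Since $\min\{1,s^2+T\}\le\chi+T$, (27) and (28) bound the first term of (12). For the second term, Lemma 5(b) gives
$$\langle|\mathbb E_nZ^\top P\Delta|\rangle\le C\theta\,\langle r\rangle^{1/2}\langle\min\{1,s^2+T\}\rangle^{1/2}\le C\theta^2\bar d.$$
For the last two terms, (7) and the equality in (9) give
$$\langle\omega\rangle+\frac{\mathbb Er_N}N\le\langle q-r\rangle\le C\theta^2\bar d.$$
This also bounds $\langle r'\rangle=\langle r\rangle+\mathbb Er_N/N$. ∎

## Appendix B. On the growth of the potential

Here we prove (30), with $C_0=64/\rho^2$. By (1),
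$$\mathbb P(U_{n+1}-U_n>t\mid\mathcal F_n)\le e^{-t},\qquad\mathbb E_n(U_{n+1}-U_n)_+^2\le1.\tag{31}$$

### B.1 The case $\bar d=d$

In this case $\mathcal G_n^c=\{\theta^2r_n>\rho\}$. The map $x\mapsto x/(1+\beta x)$ is increasing and 1-Lipschitz, and $\beta r\le1$. Hence (4) gives
$$r'\le r-\beta r^2/2+(q-r)_+.$$
By (9), the Cauchy–Schwarz inequality and $\theta^2d\le1/8$,
$$\mathbb E_ne^{(q-r)_+}\le\big(2e^{8\theta^2r}\big)^{1/2}(1-4\theta^2)^{-d/4}\le2e^{4\theta^2r}.$$
Write $x=\theta^2r$. Since $\beta\ge C_0\theta^4$, we get
$$\mathbb E_ne^{r'}\le2\exp\big(r+4x-32x^2/\rho^2\big).$$
The right side is at most $e^r/2$ if $x\ge\rho/2$, and at most $15e^{\rho/(2\theta^2)}$ otherwise. By induction, $\mathbb Ee^{r_n}\le30e^{\rho/(2\theta^2)}$. Therefore $\mathbb P(\mathcal G_n^c)\le30e^{-\rho/(2\theta^2)}\le C\theta^8$.

On the other hand,
$$U_n-\bar U_n=\sum_{k<n}(1-\eta)^{n-k}(U_{k+1}-U_k).$$
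By (31), the positive part of this sum has $L^2$ norm at most $1/\eta\le\theta^{-4}$. The Cauchy–Schwarz inequality proves (30). ∎

### B.2 The general case

Let $L=\log(e/\eta)$. We will show that, on every window of $\lfloor1/\eta\rfloor$ steps starting at a time $k$,
$$\mathbb E\max_j(U_j-U_k)\le CdL^5.\tag{32}$$
Splitting a longer interval into windows then gives $\mathbb E(U_n-U_k)_+\le CdL^5(1+\eta(n-k))$. Since $\sum_kw_{n,k}(n-k)\le1/\eta$, this implies (30).

Call an accepted move *uphill* if $f>0$, and *steep* if $f\le-1/(8\kappa)$. Let $a_n$, $p_n$ and $\sigma_n$ be the conditional probabilities of an accepted, an uphill and a steep move, respectively.

**Step 1: $a_n\le C(p_n+\sigma_n)$.** If $s=0$, then $a_n=p_n$. Otherwise, condition on the part of $W$ orthogonal to $S^{1/2}\nabla U(X)$, and view $f$ as a function of the remaining coordinate $t$. Then $f(t)\ge st$, and $\mu\le f''\le\kappa\mu$ for some $\mu>0$.

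Unless it is null, the set $\{f\le0\}$ is an interval $[t_0,t_1]$ with $t_1\le0$. Let $h=\min\{t_1-t_0,\ 1/(1+|t_1|)\}$, and let $\phi$ be the standard normal density. The interval has Gaussian mass at most $Ch\phi(t_1)$. Also, $\phi\ge c\phi(t_1)$ on $[t_1-h,t_1+h]$.

The slope $\varsigma$ of $f$ at $t_1$ is at least $\mu h/2$. Hence $f(t_1+t)\le\varsigma t+\kappa\varsigma t^2/h$ for all $t$. There are two cases:

- if $\varsigma h\le1$, then $0<f\le1+\kappa$ on $(t_1,t_1+h]$;
- if $\varsigma h>1$, then $f\le-1/(8\kappa)$ on $[t_1-h/(2\kappa),\,t_1-h/(4\kappa)]$.

In both cases, an uphill or steep move has probability at least $ch\phi(t_1)$. Integrating over the orthogonal part proves the claim.

**Step 2: a good event.** Write $A(i,j)=\sum_{i\le n<j}a_n$. We claim that, with probability at least $1-\eta^2$, the following hold for all $i<j$ in the window:

1. Every increment of $U_n$ is at most $CL$.
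2. The number of uphill moves in $[i,j)$ is at most $2\sum p_n+CL$, and the number of steep moves is at least $\frac12\sum\sigma_n-CL$.
3. If $U_n\ge U_i$ throughout $[i,j)$, then
$$\sum_{i\le n<j}p_n(U_n-U_i)\le C(d+L^3)\big(A(i,j)+L^3\big).$$

The first two properties follow from (31), Proposition 11 and a union bound.

For the third, fix $i$. Let $\pi_n=(1-\eta)^{n-i}\in[1/4,1]$ and $V_n=\pi_n\theta^{-2}|X_n-X_i|_{P_n}^2$. Since $(1-\eta)P'\preceq P$,
$$V_{n+1}-V_n\le\zeta_n:=\pi_n\theta^{-2}\big(2(X_{n+1}-X_i)^\top P\Delta-|\Delta|_P^2\big).$$
Lemma 5(d) and the convexity of $U$ give
$$\mathbb E_n\zeta_n\le2\pi_n\big(d\,a_n-p_n(U_n-U_i)\big).\tag{33}$$

Fix an integer $A\in[L^3,\,L^3+1/\eta+2]$, and put $v=C_1A(d+L^3)$. Stop at the first $n$ at which $V_n>v$, or $U_n<U_i$, or $\sum_{l=i}^n(a_l+\eta)>A$.

Before this time, $\zeta_n$ vanishes on rejection. On acceptance, $|\zeta_n|\le2\sqrt v|W_1|+|W|^2$ for a standard normal component $W_1$ of $W$. This bound has an exponential tail with scale $C(\sqrt v+d)$. Splitting at the level $C(\sqrt v+d)L$ gives
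$$\mathbb E_n|\zeta_n|^m\le m!\,(a_n+\eta)\big(C(\sqrt v+d)L\big)^m\qquad\text{for all integers }m\ge2.$$
We apply Proposition 10 and a union bound over $i$ and $A$. Outside an event of probability $\eta^2/2$, all stopped sums of $\zeta_n-\mathbb E_n\zeta_n$ are at most $C(\sqrt v+d)\sqrt{AL^3}$. This is at most $v/2$ if $C_1$ is large enough.

By (33), up to and including the stopping time,
$$V_n+\tfrac12\sum_{i\le l<n}p_l(U_l-U_i)\le2dA+v/2\le v.$$
So the first stopping condition never occurs. Taking $A=\lceil A(i,j)+L^3+1\rceil$ gives the third property.

**Step 3: re-centering.** Work on the good event. Let $j$ maximize $U_n$ over the window, and let $i$ minimize it over $[k,j]$. Suppose that $A:=A(i,j)\ge C_2L^3$, where $C_2$ is a large constant. Since $a_n\le1$, there is an $l$ with $A/2\le A(l,j)\le2A/3$.

We have $U_j\ge U_l$. So, by the first property, the number of steep moves in $[l,j)$ is at most $CL$ times the number of uphill moves. Step 1 and the second property then give
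$$A/2\le CL\Big(\sum_{l\le n<j}p_n+L\Big),\qquad\text{and hence}\qquad\sum_{l\le n<j}p_n\ge cA/L.$$
Let $i^*$ minimize $U_n$ over $[l,j]$. By the third property,
$$U_{i^*}-U_i\le C(d+L^3)L.$$
Moreover, $U_n\ge U_{i^*}$ on $[i^*,j]$, and $A(i^*,j)\le2A/3$.

We replace $i$ by $i^*$ and repeat. After at most $CL$ rounds we reach $A(i,j)<C_2L^3$. At that point the first two properties give $U_j-U_i\le CL^4$. In total,
$$U_j-U_k\le C(d+L^3)L^2\le CdL^5.$$
Finally, by (31), the maximum in (32) has $L^2$ norm at most $1/\eta$. The complement of the good event therefore contributes at most $1$ to its expectation, which proves (32). ∎

## Appendix C. Auxiliary results

**Proposition 9 (Ville's inequality).** *If $(\xi_n)$ is a nonnegative supermartingale with $\xi_0=1$, then $\mathbb P(\sup_n\xi_n\ge1/\delta)\le\delta$.*

**Proposition 10 (Bernstein's inequality; de la Peña, 1999).** *Let $(\xi_n)$ be martingale differences. Suppose that $\mathbb E_{n-1}|\xi_n|^m\le\frac{m!}{2}v_nb^{m-2}$ for all $m\ge2$, where $v_n$ is predictable and $b$ is a constant. Then, for all $t,V>0$,*
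$$\mathbb P\Big(\exists n:\ \sum_{k\le n}\xi_k\ge t,\ \sum_{k\le n}v_k\le V\Big)\le\exp\Big(-\frac{t^2}{2(V+bt)}\Big).$$

**Proposition 11.** *Let $\mathcal E_n\in\mathcal F_{n+1}$ and $p_n=\mathbb P(\mathcal E_n\mid\mathcal F_n)$. Over any fixed range of indices, each of the inequalities*
$$\sum\mathbf 1_{\mathcal E_n}\le2\sum p_n+t,\qquad\sum\mathbf 1_{\mathcal E_n}\ge\tfrac12\sum p_n-t$$
*fails with probability at most $e^{-t}$.*

*Proof.* We have $\mathbb E_n\exp(\mathbf 1_{\mathcal E_n})\le e^{2p_n}$ and $\mathbb E_n\exp(-\mathbf 1_{\mathcal E_n})\le e^{-p_n/2}$. The claim follows from Proposition 9. ∎
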